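\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\matD}{\bs{D}}
\newcommand{\matG}{\bs{G}}
\newcommand{\matH}{\bs{H}}
\newcommand{\eye}{\bs{I}}
\newcommand{\zero}{\bs{0}}
\newcommand{\vece}{\bs{e}}
\newcommand{\vech}{\bs{h}}
\newcommand{\vecx}{\bs{x}}
\newcommand{\vecz}{\bs{z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\CS}[1]{\mathcal{CS}\{#1\}}
\newcommand{\rank}[1]{\mathrm{Rank}\{#1\}}
\newcommand{\tran}{^{\mathsf{T}}}

\begin{document}

\title{A Short Proof of the Controllability Test for Linear Dynamical
Systems With Sparse Inputs}
\author{Claude}
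\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a real discrete-time linear system in which every input vector
has at most $s\geq1$ nonzero entries. Joseph and Murthy showed that such a
system is controllable exactly when it is controllable with unconstrained
inputs and $s$ is at least the nullity of its transfer matrix. We give a
short proof of this theorem. After one reordering of the actuators, we run
the textbook left-to-right search for independent columns of the Kalman
matrix, but keep at most $s$ columns from each block. Two observations show
that the search still finds a basis. As a by-product, an
$s$-sparse-controllable system with $N$ states and controllability index
$\mu$ can be steered between any two states in at most
$\mu+\lfloor(N-\mu)/s\rfloor$ steps.
\end{abstract}

\begin{IEEEkeywords}
Linear dynamical systems, sparse inputs, controllability, PBH test, actuator
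scheduling.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A controller that reaches its actuators over a shared network can often
address only a few of them at a time. Its input vectors are then sparse,
although their supports may change from one step to the next. Joseph and
Murthy~\cite{JM} determined when such inputs suffice for controllability: the
system must pass the Popov-Belevitch-Hautus (PBH) test~\cite{Hautus}, and the
number of actuators allowed per step must be at least the nullity of the
transfer matrix. This criterion is the starting point of much of the later
work on sparse actuator control~\cite{Monograph,Survey}, including extensions
to output controllability~\cite{Output} and nonnegative inputs~\cite{Nonneg}.
The subject of this paper is a simpler proof of it.

\subsection{Related Literature}
We describe the closest arguments and what we take from each. Here, $\matD$
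and $\matH$ are the transfer and input matrices, $N$ is the number of states,
$L$ is the number of actuators, and $s$ is the sparsity level.

\subsubsection{The original proof}
The proof in \cite[Appendix~A]{JM} covers the actuators by $\lceil L/s\rceil$
supports and holds each for $N$ steps. It rearranges the resulting matrix
into the Kalman matrix of an auxiliary system, applies the PBH test to that
system, and treats zero and nonzero eigenvalues separately. We retain one
idea from it, which is to single out actuators that complement the column
space of $\matD$. Our necessity argument is also essentially the one
in~\cite{JM}. The simplification lies in the sufficiency part.

\subsubsection{Communication sequences}
Zhang and Hristu-Varsakelis~\cite{ZH} had earlier handled invertible $\matD$.
They pick independent columns from successive shifted copies of the Kalman
matrix, and need at most $N\lceil N/s\rceil$ steps. We use their observation
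that a shifted copy spans the state space, in a form that holds for singular
$\matD$: it spans the column space of a power of $\matD$. Related
reachability questions are studied in~\cite{Ionete,Suzuki}.

\subsubsection{Greedy actuator scheduling}
Ballotta, Joseph and Thete~\cite{BJT} show that a cost-driven greedy choice
of actuators can lose controllability. Their remedy first selects actuators
by projecting onto the left null spaces of the powers of $\matD$, and then
adds columns that raise the rank. Our first observation below plays the role
of that first phase. Kondapi \emph{et al.}~\cite{Kondapi} give a greedy
algorithm whose guarantee assumes that the column spaces of the matrices
$\matD^k\matH$ are nested. We need neither the projections nor the
assumption.

\subsubsection{Column search and list scheduling}
Searching the Kalman matrix from left to right is the classical way to obtain
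controllability indices~\cite{Luenberger}, \cite[Section~6.2.1]{Chen}. We add
a cap on each block and a rule for ordering the actuators. The count in our
bound on the number of steps follows Graham's analysis of list
scheduling~\cite{Graham}.

To our knowledge, the proof below has not appeared before, although we have
not been able to compare it with the proofs
in~\cite{Monograph,Ionete,Suzuki}.

\subsection{Our Contributions}
We address two questions:
\begin{enumerate}[label=Q\arabic*]
\item Is there a direct reason why the conditions of \cite{JM} ensure
controllability with sparse inputs?\label{q:1}
\item How many input vectors does the resulting construction use?\label{q:2}
\end{enumerate}
Our answers are as follows:
\begin{enumerate}
\item In Section~\ref{sec:control}, we prove \cite[Theorem~1]{JM} for all
real $\matD$ and $\matH$ and all $s\geq1$. The proof uses no result
of~\cite{JM}.
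\item In Section~\ref{sec:length}, we show that, for an
$s$-sparse-controllable system, the same construction uses at most $N$ input
vectors, and at most $2-1/s$ times the minimum number. This is a supplement,
and the proof of the test does not depend on it.
\end{enumerate}

\textbf{Notation:} We write $\CS{\cdot}$ for the column space, and
$R_{\matD}$ and $R_{\matH}$ for the ranks of $\matD$ and $\matH$. Column $j$
of $\matH$ is $\matH_j$, and $\matH_{\calS}$ consists of the columns with
indices in $\calS$. The $i$th standard basis vector is $\vece_i$. A vector is
$s$-sparse if at most $s$ of its entries are nonzero.

\section{System Model}\label{sec:model}
Let $\matD\in\bbR^{N\times N}$ and $\matH\in\bbR^{N\times L}$ be arbitrary,
and let $s\geq1$ be an integer. The state $\vecx_k\in\bbR^N$ and the input
$\vech_k\in\bbR^L$ satisfy
\begin{equation}\label{eq:sys}
\vecx_k=\matD\vecx_{k-1}+\matH\vech_k .
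\end{equation}

\begin{defn}[Sparse-controllability~\cite{JM}]
We call \eqref{eq:sys} $s$-sparse-controllable if every initial state can be
taken to every final state by a finite sequence of $s$-sparse inputs. The
length and the supports of the sequence may depend on the two states.
\end{defn}

After $K$ steps, we have
\begin{equation}\label{eq:solution}
\vecx_K-\matD^K\vecx_0=\sum_{k=0}^{K-1}\matD^k\matH\vech_{K-k}.
\end{equation}
Thus, each input acts through one block of the infinite Kalman matrix
\begin{equation}\label{eq:kalman}
\begin{bmatrix}\matH&\matD\matH&\matD^2\matH&\cdots\end{bmatrix}.
\end{equation}
We call $\matD^k\matH$ \emph{block $k$}. The hypothesis of the test is
phrased through the following classical equivalence, whose proof we recall
for completeness.

\begin{prop}[PBH test~\cite{Hautus}]\label{prop:pbh}
The columns of \eqref{eq:kalman} span $\bbR^N$ if and only if
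$\rank{[\lambda\eye-\matD\;\;\matH]}=N$ for all $\lambda\in\bbC$.
\end{prop}
\begin{proof}
The columns span $\bbR^N$ exactly when the space
$\calZ=\{\vecz\in\bbC^N:\vecz\tran\matD^k\matH=\zero\ \forall k\geq0\}$ is
zero. This space is invariant under $\matD\tran$, so it is nonzero exactly
when it contains an eigenvector of $\matD\tran$. An eigenvector $\vecz$ lies
in $\calZ$ exactly when $\vecz\tran\matH=\zero$.
\end{proof}

\section{Necessary and Sufficient Conditions for
Sparse-Controllability}\label{sec:control}
This section answers \ref{q:1}. By \eqref{eq:solution}, it is enough to find
a basis of $\bbR^N$ among the columns of \eqref{eq:kalman}, with at most $s$
columns from each block. We simply take columns as they come.

\begin{theorem}[Joseph and Murthy~\cite{JM}]\label{thm:main}
Let $s\geq1$. Then \eqref{eq:sys} is $s$-sparse-controllable if and only if
\begin{equation*}
\rank{[\lambda\eye-\matD\;\;\matH]}=N\leq s+R_{\matD}
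\quad\text{for all }\lambda\in\bbC.
\end{equation*}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} By the rank condition at $\lambda=0$, some
$N-R_{\matD}\leq s$ columns of $\matH$ form a (possibly empty) matrix $\matG$
with
\begin{equation}\label{eq:G}
\bbR^N=\CS{\matG}+\CS{\matD}.
\end{equation}
Number the actuators so that these columns come first. Now run the following
\emph{capped search}:
\begin{quote}
Read the columns of \eqref{eq:kalman} from left to right. Keep each one,
unless it lies in the span of those already kept, or $s$ columns of its block
have already been kept.
\end{quote}
The kept columns are independent, so there are finitely many. Let $\calV$ be
their span, and choose $K$ so that they all lie in blocks $0,\ldots,K-1$. A
column can lie outside $\calV$ only if $s$ columns of its block were kept
before it. Hence:
\begin{enumerate}[label=(\alph*)]
\item $\CS{\matD^k\matG}\subseteq\calV$ for every $k$, because these columns
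are among the first $s$ of their block.
\item $\CS{\matD^K}\subseteq\calV$, because the blocks $K,K+1,\ldots$ span
this space by Proposition~\ref{prop:pbh}, and nothing is kept from them.
\end{enumerate}
Substituting \eqref{eq:G} into itself repeatedly gives
\begin{equation*}
\bbR^N=\sum_{k=0}^{K-1}\CS{\matD^k\matG}+\CS{\matD^K}\subseteq\calV .
\end{equation*}
So any vector $\vecx_{\mathrm{final}}-\matD^K\vecx_0$ is a combination of
kept columns. By \eqref{eq:solution}, its coefficients give $s$-sparse inputs
that take $\vecx_0$ to $\vecx_{\mathrm{final}}$.

\emph{Necessity.} Every state is reachable from $\zero$, so
\eqref{eq:solution} and Proposition~\ref{prop:pbh} give the rank condition.
By \eqref{eq:sys}, every state also lies in one of the subspaces
$\CS{[\matD\;\;\matH_{\calS}]}$ with $|\calS|\leq s$. Finitely many proper
subspaces cannot cover $\bbR^N$, since they have measure zero. One of these
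subspaces is therefore $\bbR^N$, and $N\leq R_{\matD}+s$.
\end{proof}

We make three remarks on the proof.
\begin{itemize}
\item The two bounds on $s$ have separate roles. The bound
$s\geq N-R_{\matD}$ gives (a), and $s\geq1$ gives (b). The latter is implicit
in~\cite{JM} and cannot be dropped, as $\matD=\matH=\eye$ with $s=0$ shows.
\item The argument needs no prescribed schedule, auxiliary system, case
distinction on eigenvalues, or Cayley-Hamilton theorem.
Proposition~\ref{prop:pbh} serves only to translate the hypothesis into
ordinary controllability of $(\matD,\matH)$.
\item One sequence of supports works for all pairs of states, and it has only
$N$ entries in total. Thus, the Kalman-type rank test from which \cite{JM}
starts is here a consequence of the proof.
\end{itemize}

\subsection{An Illustrative Example}
The order of the actuators matters, as the next example shows.

\begin{exam}
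Let $s=1$, and
\begin{equation*}
\matD=\begin{bmatrix}1&0&0\\0&0&1\\0&0&0\end{bmatrix},\qquad
\matH=\begin{bmatrix}0&1\\0&0\\1&0\end{bmatrix}.
\end{equation*}
Here $\matG=\vece_3$ is already first. The first three blocks are
$[\vece_3\;\;\vece_1]$, $[\vece_2\;\;\vece_1]$ and $[\zero\;\;\vece_1]$, from
which the search keeps $\vece_3$, $\vece_2$ and $\vece_1$. If the actuators
are swapped, the search spends block $0$ on $\vece_1$. It then fails, because
all later blocks lie in the span of $\vece_1$ and $\vece_2$.
\end{exam}

\section{Minimum Number of Control Input Vectors}\label{sec:length}
We turn to \ref{q:2}. Let $K^*$ be the least number of $s$-sparse inputs with
which every state can be taken to every state. Let $K$ be the number of
blocks used by the capped search, that is, the smallest valid choice of $K$
in the proof of Theorem~\ref{thm:main}. The controllability index $\mu$ is
the least integer for which blocks $0,\ldots,\mu-1$ span $\bbR^N$.

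\begin{theorem}\label{thm:length}
If $s\geq1$ and \eqref{eq:sys} is $s$-sparse-controllable, then
\begin{equation}\label{eq:bound1}
\max\left\{\mu,\frac Ns\right\}\leq K^*\leq K\leq
\mu+\left\lfloor\frac{N-\mu}{s}\right\rfloor ,
\end{equation}
and
\begin{equation}\label{eq:bound2}
K\leq N-\min\{R_{\matH},s\}+1\leq N.
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

We note the following consequences.
\begin{itemize}
\item By \eqref{eq:bound1}, $K\leq N/s+(1-1/s)\mu\leq(2-1/s)K^*$.
\item The bound \eqref{eq:bound2} recovers one of the two upper bounds on
$K^*$ in \cite[Theorem~3]{JM}. We do not treat the other, which involves the
minimal polynomial of $\matD$.
\item If $R_{\matH}=N$, then $\mu=1$, and \eqref{eq:bound1} gives
$K=K^*=\lceil N/s\rceil$. This value is obtained in~\cite{Kondapi} by a
different algorithm.
\end{itemize}
For every $s$ and $\mu$, there is a system whose $K^*$ equals the upper bound
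in \eqref{eq:bound1}.

\begin{exam}
Let $\matD$ be the direct sum of $s+1$ cyclic shifts of size $\mu$, and let
$\matH_j$ be the first standard basis vector of the $j$th summand. Then
$N=(s+1)\mu$, the controllability index is $\mu$, and $\matD$ is invertible.
The upper bound equals $2\mu$. The $s+1$ basis vectors in block $\mu-1$ do
not occur again until block $2\mu-1$. Reaching the all-ones vector from
$\zero$ requires all of them, so $K^*=2\mu$.
\end{exam}

\section{Conclusions}
The sparse-controllability test of Joseph and Murthy follows from a
left-to-right search of the Kalman matrix with a cap of $s$ columns per
block. The cap never affects the actuators that complement the column space
of $\matD$, and it eventually affects no actuator at all. These two facts
prove sufficiency. The search also gives a schedule whose length is within a
factor $2-1/s$ of the minimum. It takes no account of control energy, and it
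would be useful to know whether the remaining freedom in ordering the
actuators can be used to limit it.

\appendix[Proof of Theorem~\ref{thm:length}]
Call a column of \eqref{eq:kalman} \emph{redundant} if it lies in the span of
the kept columns that precede it. The search keeps the first $s$
non-redundant columns of each block, or all of them if there are fewer. We
first show that redundancy passes from one block to the next, and then count
the kept columns.

\subsection{Redundancy Persists}
We claim that if $\matD^k\matH_j$ is redundant, so is $\matD^{k+1}\matH_j$.
We use induction on the position of $\matD^k\matH_j$ in \eqref{eq:kalman}.

Write $\matD^k\matH_j$ as a combination of kept columns $\matD^l\matH_i$ that
precede it. Then $\matD^{k+1}\matH_j$ is the same combination of the columns
$\matD^{l+1}\matH_i$, and these precede it. So it suffices to show that each
such $\matD^{l+1}\matH_i$ is kept or redundant. Since $\matD^l\matH_i$ was
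kept, fewer than $s$ of the first $i-1$ columns of block $l$ are
non-redundant. By the induction hypothesis, the same holds in block $l+1$.
Hence, $\matD^{l+1}\matH_i$ is kept unless it is redundant, and the claim
follows.

\subsection{Upper Bounds}
The proof of Theorem~\ref{thm:main} shows that $K^*\leq K$. Let $n_k$ be the
number of non-redundant columns in block $k$, so that the block contributes
$\min\{n_k,s\}$ kept columns. By the claim, $n_k$ is non-increasing.
Therefore, $n_k\geq1$ for $k<K$, while $n_K=0$. Block $0$ contributes
$\min\{R_{\matH},s\}\geq1$ columns, so $N\geq\min\{R_{\matH},s\}+K-1$. This
proves \eqref{eq:bound2}.

Next, let $p\leq K$ be the first index with $n_p\leq s$. From block $p$
onward, every column is kept or redundant. Blocks $p,\ldots,p+\mu-1$ span
$\CS{\matD^p}$, which contains every later column. All later columns are thus
redundant, and $K\leq p+\mu$. Each block before $p$ contributes $s$ columns,
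so
\begin{equation*}
N\geq sp+(K-p)=K+(s-1)p\geq\mu+s(K-\mu).
\end{equation*}
This proves the upper bound in \eqref{eq:bound1}.

\subsection{Lower Bound}
By \eqref{eq:solution} with $\vecx_0=\zero$, the first $K^*$ blocks span
$\bbR^N$, so $K^*\geq\mu$. The same equation shows that $\bbR^N$ is a finite
union of subspaces of dimension at most $sK^*$, one for each sequence of
supports. Hence, $sK^*\geq N$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{JM}
G.~Joseph and C.~R. Murthy, ``Controllability of linear dynamical systems
under input sparsity constraints,'' \emph{IEEE Trans. Autom. Control},
vol.~66, no.~2, pp. 924--931, 2021, arXiv:1912.12224.

\bibitem{Hautus}
M.~L.~J. Hautus, ``Controllability and observability conditions of linear
autonomous systems,'' \emph{Indag. Math.}, vol.~31, pp. 443--448, 1969.

\bibitem{Monograph}
G.~Joseph, ``Sparse actuator control of discrete-time linear dynamical
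systems,'' \emph{Found. Trends Syst. Control}, 2024, doi:10.1561/2600000033.

\bibitem{Survey}
L.~Ballotta, G.~Joseph, W.~Abbas, S.~M. Fosson, C.~R. Murthy, M.~Nagahara,
A.~Olshevsky, K.~Poe, and R.~Vidal, ``Sparsity in control problems: Recent
trends and open challenges,'' arXiv:2610.09787, 2026.

\bibitem{Output}
G.~Joseph, ``Output controllability of a linear dynamical system with sparse
controls,'' arXiv:2005.12746, 2020.

\bibitem{Nonneg}
G.~Joseph, ``Controllability of a linear system with nonnegative sparse
controls,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp. 468--473, 2022.

\bibitem{ZH}
L.~Zhang and D.~Hristu-Varsakelis, ``Communication and control co-design for
networked control systems,'' \emph{Automatica}, vol.~42, no.~6, pp. 953--958,
2006.

\bibitem{Ionete}
C.~Ionete and A.~\c{C}ela, ``Structural properties and stabilization of NCS
with medium access constraints,'' in \emph{Proc. IEEE Conf. Decision and
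Control}, 2006.

\bibitem{Suzuki}
T.~Suzuki, N.~Takahashi, M.~Yokomichi, and M.~Kono, ``Reachability of
networked control systems with periodic communication constraints: No output
holder case,'' \emph{Trans. Inst. Syst. Control Inf. Eng.}, vol.~24, no.~3,
pp. 73--75, 2011.

\bibitem{BJT}
L.~Ballotta, G.~Joseph, and I.~R. Thete, ``Pointwise-sparse actuator
scheduling for linear systems with controllability guarantee,''
arXiv:2407.12125, 2024.

\bibitem{Kondapi}
K.~P. V.~S. Kondapi, C.~Sriram, G.~Joseph, and C.~R. Murthy, ``Discrete-time
linear dynamical system control using sparse inputs with time-varying
support,'' arXiv:2506.18514, 2025.

\bibitem{Luenberger}
D.~G. Luenberger, ``Canonical forms for linear multivariable systems,''
\emph{IEEE Trans. Autom. Control}, vol.~12, no.~3, pp. 290--293, 1967.

\bibitem{Chen}
C.-T. Chen, \emph{Linear System Theory and Design}, 3rd~ed. Oxford University
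Press, 1999.

\bibitem{Graham}
R.~L. Graham, ``Bounds for certain multiprocessing anomalies,'' \emph{Bell
Syst. Tech. J.}, vol.~45, no.~9, pp. 1563--1581, 1966.

\end{thebibliography}
\end{document}
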